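\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{myfact}{Fact}
\newenvironment{proof}{\textit{Proof.}}{\hfill {\tiny $\blacksquare$}}

\newcommand{\one}{\ensuremath{\mathbf{1}}}
\newcommand{\real}{\ensuremath{\mathbb{R}}}
\newcommand{\nat}{\ensuremath{\mathbb{N}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmat}[1]{\ensuremath{\begin{bmatrix}#1 \end{bmatrix}}}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\DeclareMathOperator{\ver}{vert}
\DeclareMathOperator{\conv}{conv}
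\DeclareMathOperator{\inter}{int}

\begin{document}
\begin{frontmatter}

\title{Exact data-based design of a linear gain together with its invariant polytope is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given noise-free data from a discrete-time linear system, a linear program finds a state-feedback gain that makes a prescribed polytope contractive. We let the polytope be free, asking only that it contain given initial states and respect given constraints, and prove that no algorithm can decide whether such a gain and polytope exist. This holds for every controllable single-input system whose order exceeds a (very large) universal constant, for every rational data set of full rank, and with symmetric constraints. It follows that the number of facets needed has no computable bound. The same construction shows that the classical problem of constrained regulation by a static linear gain is undecidable. If the constraints may be enlarged by a factor greater than one, the design becomes algorithmically solvable for controllable systems, but it is NP-hard for every fixed factor.
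\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}\label{sec:intro}

Direct data-driven control computes a feedback law from recorded trajectories. For linear systems, the result of \cite{willems} and the parametrization of \cite{depersis} turn many such designs into convex programs whose coefficients are the data.

\cite{bisoffi19} brought state and input constraints into this framework through set invariance. For a \emph{given} polytope, they find a gain $u=Kx$ that makes it $\lambda$-contractive by solving a linear program, and under a rank condition this program loses nothing against knowing the model. Exact conditions for noisy data followed in \cite{bisoffi20}.

A designer, however, is seldom given the invariant set. The specifications are a set of initial states and a set of constraints, and any invariant polytope between the two will do. \cite{bisoffi19} point out that one can try other shapes on the same data, or make the shape a decision variable, in which case the program becomes bilinear. Methods that synthesize the set along with the controller have since been proposed, e.g., in \cite{mulagaleti} and \cite{wang}. The model-based version of the question is much older. It is the linear constrained regulation problem \citep{vassilaki,bitsoris}, and its bilinear nature is discussed in \cite{blanchini99}. One would like a complete method for it: a procedure that returns a gain and a set when they exist, and says so when they do not.

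Known complexity results leave room for such a method. Stabilization with bounds on the entries of the gain is NP-hard \citep{bt97}, see also \cite{ahmadi} for output feedback, and verifying controlled invariance of a polytope given by inequalities is coNP-complete \citep{villanueva}. All these problems are decidable. Undecidability is known in the presence of switching \citep{bt00}, saturation \citep{bbkt}, nonconvex input sets \citep{fijalkow}, and, for polyhedral invariants, guarded transitions \citep{monniaux}. None of these features is present here: the plant and the controller are linear and time invariant, and all sets are convex.

We prove that a complete method nevertheless does not exist. Fix any controllable single-input system of sufficiently high order, and any noise-free rational data set from it that satisfies the rank condition. Then it is undecidable, given the constraints, whether a gain and a contractive polytope exist. The same is true of constrained regulation by a static linear gain, where no polytope is asked for. To our knowledge, neither statement was known, even with the model given. We also determine what a tolerance changes. For controllable systems, allowing the constraints to be enlarged by a factor $\gamma>1$ makes the design algorithmically solvable, but it is NP-hard for each fixed $\gamma$.

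The proof is a reduction from Hilbert's tenth problem, which was used for linear dynamics by \cite{karimov} to treat repeated visits to a target from semialgebraic initial sets. In our setting the sets are polytopes and the only unknown of the dynamics is one row vector $K$, so both multiplication and integrality must come from the feedback loop. Products of gains appear in the impulse response. Integrality comes from sampling: a slow response may exceed a bound between two samples, provided its peak is placed almost halfway between them.

Section~\ref{sec:prelim} states the problems and recalls the facts we use. Section~\ref{sec:main} gives the main result, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:tol} treats the design with a tolerance. Section~\ref{sec:example} illustrates the sampling effect and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} $\mathbb{Z}$, $\nat$, $\mathbb{Q}$ and $\real$ are the integers, nonnegative integers, rationals and reals, and $\mathrm{i}$ is the imaginary unit. The unit vectors are $e_1,e_2,\dots$, the all-ones vector is $\one$, and $|\cdot|$ is the Euclidean norm. Matrix inequalities are entrywise. We write $\conv$, $\inter$ and $\ver$ for convex hull, interior and set of vertices. A set $\mathcal{A}$ is symmetric if $\mathcal{A}=-\mathcal{A}$. A matrix is Schur if its eigenvalues have modulus less than one.

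\section{PROBLEM STATEMENT AND PRELIMINARIES}\label{sec:prelim}

\subsection{Problem statement}

Consider the system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x\in\real^n,\ u\in\real^m .
\end{equation}
An experiment yields the noise-free data
\begin{subequations}\label{eq:data}
\begin{align}
U_{0,T}&:=\bmat{u_d(0)&\dots&u_d(T-1)},\\
X_{0,T}&:=\bmat{x_d(0)&\dots&x_d(T-1)},\\
X_{1,T}&:=\bmat{x_d(1)&\dots&x_d(T)}.
\end{align}
\end{subequations}
We call the data \emph{rich} if their entries are rational and
$\left[\begin{smallmatrix}U_{0,T}\\X_{0,T}\end{smallmatrix}\right]$ has full row rank. Rich data determine $A$ and $B$, which are then rational.

\begin{definition}\emph{\citep{bm}}
A \emph{C-set} is a compact convex set with the origin in its interior. For $\lambda\in(0,1]$, a C-set $\cS$ is \emph{$\lambda$-contractive} for $F$ if $F\cS\subseteq\lambda\cS$. For $\lambda=1$ it is called \emph{invariant}.
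\end{definition}

The specifications are three polyhedral C-sets with rational descriptions: the initial set $\cS_0$, the state constraint set $\cX=\{x\colon \mathrm{X}x\le\one\}$, and the input constraint set $\cU=\{u\colon \mathrm{U}u\le\one\}$.

\begin{problem}\label{pr:set}
Given rich data, $\cS_0$, $\cX$, $\cU$ and a rational $\lambda\in(0,1]$, find $K\in\real^{m\times n}$ and a polyhedral C-set $\cS$ such that
\begin{equation}\label{eq:spec}
\cS_0\subseteq\cS\subseteq\cX,\quad (A+BK)\cS\subseteq\lambda\cS,\quad K\cS\subseteq\cU .
\end{equation}
\end{problem}

For $\cS_0=\cX$ and $\lambda<1$, this is the problem solved in \cite{bisoffi19}. The second problem does not mention an invariant set.

\begin{problem}\label{pr:reg}
Given rich data, $\cS_0$, $\cX$ and $\cU$, find $K$ such that $A+BK$ is Schur and each closed-loop solution from $\cS_0$ satisfies $x(t)\in\cX$ and $Kx(t)\in\cU$ for all $t\in\nat$.
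\end{problem}

\subsection{Preliminaries}

The first fact is \cite[Thm.~2]{bisoffi19}, whose proof also covers $\lambda=1$, with the inclusions in \eqref{eq:spec} expressed by Farkas' lemma.

\begin{myfact}\label{fact:bilinear}
Problem~\ref{pr:set} has a solution $\cS=\{x\colon\mathrm{S}x\le\one\}$ with $\mathrm{S}\in\real^{n_s\times n}$ if and only if there exist such an $\mathrm{S}$, a matrix $G_K$, and $P,P_x,P_u\ge0$ with
\begin{subequations}\label{eq:bilinear}
\begin{align}
&P\one\le\lambda\one, && P\mathrm{S}=\mathrm{S}X_{1,T}G_K,\\
&P_x\one\le\one, && P_x\mathrm{S}=\mathrm{X},\\
&P_u\one\le\one, && P_u\mathrm{S}=\mathrm{U}U_{0,T}G_K,\\
&X_{0,T}G_K=I_n, && \mathrm{S}s\le\one\quad\forall s\in\ver\cS_0 .
\end{align}
\end{subequations}
The gain is $K=U_{0,T}G_K$.
\end{myfact}

\begin{myfact}\emph{\citep{tarski}}\label{fact:tarski}
There is an algorithm that decides whether a finite system of polynomial equations and inequalities with rational coefficients has a real solution, and returns an algebraic solution if so.
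\end{myfact}

Thus \eqref{eq:bilinear} is decidable for each $n_s$, and trying $n_s=1,2,\dots$ finds a solution whenever there is one. The issue is when to stop.

\begin{myfact}\emph{(Davis, Putnam, Robinson, Matiyasevich; see \citealp{mat})}\label{fact:mrdp}
There are integers $\nu\ge1$, $D\ge3$ and a computable sequence of polynomials $f_a\in\mathbb{Z}[z_1,\dots,z_\nu]$, $a\in\nat$, of degree at most $D$, such that membership in
\[
\cH:=\{a\in\nat\colon f_a\text{ has a zero in }\mathbb{Z}^\nu\}
\]
is undecidable.
\end{myfact}

The last fact is classical, cf.\ \cite[Ch.~4]{bm}.

\begin{myfact}\label{fact:poly}
(a) If $F$ is Schur and $\cS_0$ is a polyhedral C-set, then $\conv\bigcup_{t\in\nat}F^t\cS_0$ is an invariant polyhedral C-set.\newline
(b) If $F$ has an invariant polyhedral C-set, then each eigenvalue of $F$ of modulus one is a root of unity.
\end{myfact}

Indeed, in (a) we have $F^t\cS_0\subseteq\cS_0$ for all large $t$. In (b), a left eigenvector maps the set onto a nonzero polytope in the complex plane. Multiplication by the eigenvalue permutes its points of largest modulus, and these are finitely many.

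\section{UNDECIDABILITY OF THE DATA-BASED DESIGN}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an integer $n_0$ with the following property. Let \eqref{eq:sys} be controllable, with $m=1$ and $n\ge n_0$, let the data be rich, and let $\lambda\in(0,1]$ be rational. Then there exist symmetric rational polyhedral C-sets $\cS_0$ and $\cU$, and a computable sequence of symmetric rational polyhedral C-sets $\cX_a$, $a\in\nat$, such that:
\begin{enumerate}[label=(\roman*)]
\item If $a\in\cH$, there are a gain $K$, a number $\lambda'<\lambda$ and a polyhedral C-set $\cS$ that is $\lambda'$-contractive for $A+BK$ and satisfies $\cS_0\subseteq\cS\subseteq\inter\cX_a$ and $K\cS\subseteq\cU$.
\item If $a\notin\cH$, at most one gain $K$ satisfies
\[
(A+BK)^t\cS_0\subseteq\lambda^t\cX_a\qquad\forall t\in\nat,
\]
and for it $\lambda(3+4\mathrm{i})/5$ is an eigenvalue of $A+BK$.
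\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first draw the consequences.

\begin{corollary}\label{cor:undec}
Fix a system and data as in Theorem~\ref{thm:main}. For each of the next questions there are fixed symmetric $\cS_0$ and $\cU$ such that no algorithm answers it for all symmetric $\cX$.
\begin{enumerate}[label=(\alph*)]
\item For a fixed rational $\lambda\in(0,1]$: is Problem~\ref{pr:set} solvable?
\item Is Problem~\ref{pr:set} solvable for some $\lambda<1$?
\item Is Problem~\ref{pr:reg} solvable?
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the given $\lambda$ for (a), and with $\lambda=1$ for (b) and (c). Take $\cX=\cX_a$. If $a\in\cH$, the answer is yes by (i). If $a\notin\cH$, a solution would have to use the gain in (ii). In (b) and (c) this is impossible because $A+BK$ is not Schur. In (a) it contradicts Fact~\ref{fact:poly}(b) for $(A+BK)/\lambda$, since $(3+4\mathrm{i})/5$ is not an algebraic integer and hence not a root of unity. Fact~\ref{fact:mrdp} concludes the proof.
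\end{proof}

\begin{corollary}\label{cor:facets}
In the setting of Corollary~\ref{cor:undec}(a), no computable function of the description of $\cX$ bounds, on all solvable instances, the least $n_s$ for which \eqref{eq:bilinear} is feasible. Moreover, no algorithm halts exactly on the unsolvable instances.
\end{corollary}

\begin{proof}
With such a bound, Facts~\ref{fact:bilinear} and \ref{fact:tarski} would decide Problem~\ref{pr:set}. An algorithm halting exactly on the unsolvable instances could be run alongside the search over $n_s$, and would also decide it.
\end{proof}

\begin{remark}
The last statement excludes any complete family of finite, algorithmically checkable certificates of infeasibility. This is in contrast with a prescribed $\cS$, for which linear programming duality provides one. Longer or better experiments do not help, since Theorem~\ref{thm:main} applies to every rich data set.
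\end{remark}

\section{PROOF OF THEOREM~\ref{thm:main}}\label{sec:proof}

We work near a gain that makes the closed loop marginally stable. Section~\ref{sec:read} shows that polynomials in the gain can be read from the state. Sections~\ref{sec:slow} and \ref{sec:tests} produce $\nu+1$ slow responses whose peak times must differ by near-integers. Section~\ref{sec:sets} defines the sets, and the remaining subsections prove (ii) and (i).

With $\nu$ and $D$ from Fact~\ref{fact:mrdp}, set
\begin{gather*}
r:=3\nu+6,\qquad E:=10D,\qquad \Gamma:=6E,\\
t_*:=(E+1)\Gamma^{r+2},\qquad n_0:=2t_*+7 .
\end{gather*}
Constants, including those in $O(\cdot)$, may depend on $n$, $\nu$ and $D$, but not on $a$, on the gain or on time.

\subsection{A normal form}\label{sec:normal}

Let $N:=n-2$, and let $(A_*,B_*)$ be the system with state $(x,\zeta)\in\real^N\times\real^2$ given by
\begin{equation}\label{eq:normal}
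\begin{split}
&x_1^+=x_3+u,\qquad x_l^+=x_{l-1}\quad(2\le l\le N),\\
&\zeta^+=\frac15\bmat{3&-4\\4&3}\zeta+\bmat{1\\0}u .
\end{split}
\end{equation}
We write $x_l(t)=y(t-l)$, so that $y(t)=y(t-3)+u(t)$. The two subsystems are controllable and have disjoint spectra, so \eqref{eq:normal} is controllable.

Controllable single-input pairs with the same characteristic polynomial are similar. By pole placement, there are therefore a rational $K_0$ and an invertible rational $V$ with
\[
A+BK_0=\lambda VA_*V^{-1},\qquad B=\lambda VB_* .
\]
A gain $K$ for \eqref{eq:normal} corresponds to the gain $K_0+KV^{-1}$ for \eqref{eq:sys}, with closed-loop matrix $\lambda VF_KV^{-1}$, where $F_K:=A_*+B_*K$. It thus suffices to treat \eqref{eq:normal} with $\lambda=1$, and to map the sets by $V$. Our sets $\cX_a$ will lie in one fixed box and the gains in (i) will have $|K|\le1$. We can then take for $\cU$ a fixed interval so large that it is never active, and we disregard it from now on.

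The matrix $A_*$ has five simple eigenvalues on the unit circle, namely the cube roots of unity and $(3\pm4\mathrm{i})/5$. Its other eigenvalues are zero. Hence, for $K$ in a fixed neighborhood of the origin,
\begin{equation}\label{eq:spectral}
F_K^t=\sum_{j=1}^5\rho_j^t\,\Pi_j+\frac{1}{2\pi\mathrm{i}}\oint_{|z|=1/2}z^t(zI-F_K)^{-1}dz ,
\end{equation}
where the eigenvalues $\rho_j$ and the projectors $\Pi_j$ are analytic in $K$. The integral is $O(2^{-t})$, and differs from its value at $K=0$ by $O(|K|2^{-t})$. In particular, there is $C_0$ such that, in this neighborhood,
\begin{equation}\label{eq:power}
\max_j|\rho_j|\le1\quad\Longrightarrow\quad \|F_K^t\|\le C_0\quad\forall t\in\nat .
\end{equation}

\subsection{Reading polynomials in the gain}\label{sec:read}

We call \emph{taps} the coordinates
\[
\ell_j:=\Gamma^{r+2}+\Gamma^{j+1}+(j\bmod3),\qquad j=0,\dots,r .
\]
They are smaller than $t_*$, increase in steps larger than $6$, and satisfy $\ell_j\equiv j\pmod3$. For a gain $K$, let $\kappa_j:=Ke_{\ell_j}$ and $\kappa:=(\kappa_1,\dots,\kappa_r)$; note that $\kappa_0$ is kept apart. Let $\Delta$ be $K$ with its $r+1$ tap entries set to zero. If $\Delta=0$, the $x$-subsystem is autonomous and
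\begin{equation}\label{eq:rec}
y(t)=y(t-3)+\sum_{j=0}^r\kappa_j\,y(t-\ell_j),\qquad t\in\nat .
\end{equation}
We set $b(z):=\sum_{j=0}^r\kappa_jz^{\ell_j}$ and $p(z):=1-z^3-b(z)$.

\begin{lemma}\label{lem:read}
For each rational polynomial $q$ in $(\kappa_0,\kappa)$ of degree at most $E$ there is a rational linear form $L_q$ in $x_1,\dots,x_{t_*+3}$, depending linearly on $q$, with the following property. If $\Delta=0$ and $x(0)$ agrees with $e_3/2$ in its first $t_*+3$ coordinates, then $L_q(x(t_*))=q(\kappa_0,\kappa)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, the formal series $Y(z):=\sum_{t\ge0}y(t-3)z^t$ equals $1/(2p(z))$. Therefore
\begin{equation}\label{eq:series}
2(1-z^3)^{E+1}Y(z)=\sum_{k\ge0}b(z)^k(1-z^3)^{E-k}.
\end{equation}
The terms with $k>E$ contain only powers of $z$ above $t_*$. The other terms add up to
\[
\sum_{|\alpha|\le E}\frac{|\alpha|!}{\alpha_0!\cdots\alpha_r!}\,\kappa_0^{\alpha_0}\cdots\kappa_r^{\alpha_r}\,z^{\alpha\cdot\ell}(1-z^3)^{E-|\alpha|},
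\]
where $\alpha\in\nat^{r+1}$, $|\alpha|:=\sum_j\alpha_j$ and $\alpha\cdot\ell:=\sum_j\alpha_j\ell_j<t_*$.

Each exponent in the summand of $\alpha$ exceeds $|\alpha|\Gamma^{r+2}+\sum_j\alpha_j\Gamma^{j+1}$ by a number between $0$ and $5E<\Gamma$. Its digits in base $\Gamma$ thus determine $\alpha$. So the coefficient of $z^{\alpha\cdot\ell}$ in \eqref{eq:series} is a positive integer times $\kappa_0^{\alpha_0}\cdots\kappa_r^{\alpha_r}$. By the left-hand side, it is also a fixed integer combination of $y(-3),\dots,y(t_*-3)$, which are among the first $t_*+3$ coordinates of $x(t_*)$. This defines $L_q$ for monomials, and we extend by linearity.
\end{proof}

\subsection{Slow responses with adjustable parameters}\label{sec:slow}

Let $\tau:=21/20$, and consider the rational $3$-periodic sequence
\[
\bar y(t):=\tfrac15\big(6\tau\cos(2\pi t/3)-\tau^6\big),
\]
whose values are $0.991\ldots$ and $-0.898\ldots$. For $i=0,\dots,\nu$, define
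\begin{align*}
v_i&:=\sum_{k=0}^2\big(e_{\ell_{3i+1+k}-k}-e_{\ell_{3i+1+k}-k+3}\big),\\
s_i&:=(\bar y(-1),\dots,\bar y(-N),0,0)+v_i .
\end{align*}
Let $K_\kappa$ be the gain with taps $\kappa$ and with $\kappa_0=0$, $\Delta=0$. Let $y_i$ be the sequence $y$ generated by $K_\kappa$ from the initial state $s_i$.

\begin{lemma}\label{lem:coord}
Near $\kappa=0$ there is an analytic map
\[
\kappa\mapsto\xi(\kappa)=\big(\eps,\sigma,\psi,(\beta_i,c_i,\varphi_i)_{i=0}^\nu\big)\in\real^r
\]
with $\xi(0)=0$, rational Taylor coefficients and invertible Jacobian at $0$, such that the following holds. The eigenvalues of the $x$-subsystem near the unit circle are $e^{-2\eps-\sigma}$ and $e^{-\eps/3\pm\mathrm{i}(2\pi/3+\sqrt3\psi)}$, and for $t\in\nat$
\begin{align}
y_i(t)=\frac{1+c_i}{5}\Big[&6\tau e^{\beta_i-\eps t/3}\cos\!\Big(\frac{2\pi t}{3}+\sqrt3(\varphi_i+\psi t)\Big)\nonumber\\
&-\tau^6e^{6\beta_i-(2\eps+\sigma)t}\Big]+O(|\kappa|2^{-t}).\label{eq:modal}
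\end{align}
\end{lemma}

\begin{proof}
For $\kappa=0$ we have $y_i=\bar y$ on $\nat$. By \eqref{eq:spectral}, $y_i$ is therefore the sum of three modes and a term $O(|\kappa|2^{-t})$. The eigenvalues carry three real parameters, and the modal amplitudes carry three more for each $i$. The entries of $\xi$ are local analytic coordinates for these parameters. In particular, up to additive constants, $\ln(1+c_i)+\beta_i$ and $\ln(1+c_i)+6\beta_i$ are the logarithms of the moduli of the amplitudes. This defines $\xi$ and gives \eqref{eq:modal}.

For an initial condition $x(0)=w$, \eqref{eq:rec} gives $\sum_{t\ge0}y(t)z^t=M_w(z)/p(z)$, where
\[
M_w(z):=w_3+w_2z+w_1z^2+\sum_{j=1}^r\kappa_j\sum_{l\le\ell_j}w_lz^{\ell_j-l}.
\]
A zero $z_0$ of $p$ near a cube root of unity yields the eigenvalue $1/z_0$ with amplitude $-M_w(z_0)/(z_0p'(z_0))$. By implicit differentiation, for $w=s_i$ both have Taylor coefficients in $\mathbb{Q}+\mathrm{i}\sqrt3\,\mathbb{Q}$. So do the logarithms of their ratios to their values at $\kappa=0$. Taking real and imaginary parts shows that $\xi$ has rational Taylor coefficients.

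Let $\kappa$ be in the kernel of the Jacobian. The first-order displacement of a zero $\omega$ of $1-z^3$ is a nonzero multiple of $b(\omega)$, so $b(\omega)=0$ whenever $\omega^3=1$. Along the line spanned by $\kappa$, the three eigenvalues then stay fixed and $\bar y$ solves \eqref{eq:rec} exactly. Hence the amplitudes of $y_i$ vary only through $v_i$, to first order by nonzero multiples of $M_{v_i}(\omega)$.

The $k$-th summand of $v_i$ contributes $\kappa_{3i+1+k}z^k$ to $M_{v_i}$ through the tap $\ell_{3i+1+k}$. It contributes nothing through smaller taps, and multiples of $z^3-1$ through larger ones. Thus
\[
0=M_{v_i}(\omega)=\kappa_{3i+1}+\kappa_{3i+2}\,\omega+\kappa_{3i+3}\,\omega^2
\]
for all three $\omega$, and $\kappa_1=\dots=\kappa_{3\nu+3}=0$. The last three taps are distinct modulo $3$, so $b(\omega)=0$ forces their gains to vanish too.
\end{proof}

\subsection{Polynomial tests}\label{sec:tests}

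Let $\hat\xi$ be the Taylor polynomial of $\xi$ of degree $5$. \emph{From now on, $\eps,\sigma,\psi,\beta_i,c_i,\varphi_i$ denote the entries of $\hat\xi(\kappa)$}, so they are rational polynomials in $\kappa$. Let $\|f_a\|$ be one plus the sum of the absolute values of the coefficients of $f_a$. Let $\delta>0$ be a rational constant, independent of $a$ and small enough for the estimates below. Consider the conditions
\begin{subequations}\label{eq:tests}
\begin{align}
&|\kappa|^2\le\delta^2,\qquad 0\le\eps\le\delta/\|f_a\|^2,\label{eq:T1}\\
&|\sigma|,\ |\psi|,\ |\varphi_i|,\ |c_i-\tfrac34\eps^2+\eps^3|\ \le\ \eps^5,\label{eq:T2}\\
&\beta_i^{2D}\le\eps^{2D-1},\label{eq:T3}\\
&\Big|\eps^Df_a\Big(\frac{\beta_1-\beta_0}{\eps},\dots,\frac{\beta_\nu-\beta_0}{\eps}\Big)\Big|\le\frac{\eps^D}{2},\label{eq:T4}
\end{align}
\end{subequations}
for $i=0,\dots,\nu$. The expression inside the absolute value in \eqref{eq:T4} is read as a polynomial in $\eps$ and the $\beta_i$.

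After splitting the absolute values, \eqref{eq:tests} becomes a list of inequalities $q_j(\kappa)\ge0$, $j=1,\dots,J$, of degree at most $10D=E$. This bound on the degree does not involve the taps, which is why $E$ could be fixed first. We divide each $q_j$ by one plus the sum of the absolute values of its coefficients.

Define
\[
h(s):=\tfrac15\big(6e^{-s}-e^{-6s}\big)=1-3s^2+7s^3+O(s^4).
\]
This function is strictly increasing for $s<0$ and strictly decreasing for $s>0$.

\begin{lemma}\label{lem:peak}
Let $\kappa$ satisfy \eqref{eq:T1}--\eqref{eq:T3}. If $\eps=0$, then $\kappa=0$. If $\eps>0$, then $K_\kappa$ makes the $x$-subsystem Schur and, with $k_i:=(\ln\tau+\beta_i)/\eps$,
\begin{equation}\label{eq:peak}
\begin{split}
y_i(3k)={}&\big(1+\tfrac34\eps^2-\eps^3\big)\,h\big(\eps(k-k_i)\big)\\
&+O\big(\eps^4+|\kappa|8^{-k}\big)
\end{split}
\end{equation}
for all $k\in\nat$. Moreover, $|y_i(t)|\le0.95$ if $t\in\nat$ is not a multiple of $3$.
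\end{lemma}

\begin{proof}
Since $D\ge3$, the conditions give $|\hat\xi|=O(\eps^{5/6})$. The Jacobian of $\hat\xi$ at $0$ is invertible and $|\kappa|\le\delta$, so $|\kappa|=O(\eps^{5/6})$. This settles the case $\eps=0$.

It also gives $|\xi-\hat\xi|=O(|\kappa|^6)=O(\eps^5)$. The exact parameters $\xi(\kappa)$ thus lie within $O(\eps^5)$ of
\[
\xi_\circ:=\big(\eps,0,0,(\beta_i,\tfrac34\eps^2-\eps^3,0)_{i=0}^\nu\big),
\]
so the three eigenvalues in Lemma~\ref{lem:coord} are inside the unit circle. On the segment from $\xi(\kappa)$ to $\xi_\circ$, the derivatives of the main term of \eqref{eq:modal} with respect to the parameters are $O((1+t)e^{-\eps t/4})=O(1/\eps)$. We may therefore evaluate that term at $\xi_\circ$, with an error $O(\eps^4)$ uniformly in $t$.

For $t=3k$ this is \eqref{eq:peak}. For the other $t$ the cosine equals $-1/2$, so $|y_i(t)|\le(3\tau+\tau^6)/5+O(\eps^{5/6})$, and $(3\tau+\tau^6)/5<0.9$.
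\end{proof}

\subsection{The sets}\label{sec:sets}

A facet of $\cX_a$ constrains all solutions at all times, whereas we want certain inequalities to bind only at chosen instants. To this end, we place in the initial state a large marker, which travels along the delay line and uses up the slack of a facet when it reaches the end.

Let $R:=200$ and consider the unit vectors
\[
\mu_1:=(\tfrac35,\tfrac45),\ \ \mu_2:=(\tfrac35,-\tfrac45),\ \ \mu_3:=(-1,0),\ \ \mu_4:=(\tfrac45,\tfrac35).
\]
They satisfy $5\mu_1+5\mu_2+6\mu_3=0$, and $|\mu_k^\top\mu_{k'}|\le24/25$ for $k\ne k'$. Let $m_k(t)\in\real^n$ equal $R\mu_k$ in the coordinates $(N-1-t,N-t)$ and zero elsewhere. Write $x_{\mathrm{end}}:=(x_{N-1},x_N)$. Whatever the gain, the marker $m_k(t)$ arrives in $x_{\mathrm{end}}$ at time $t$.

Let $\mathcal{V}$ be the set of vectors $m_k(1)\pm e_l/2$, where $k\in\{1,2,3\}$ and $l\in\{1,\dots,n\}$ is neither a tap nor $N-2$ nor $N-1$. For a rational $\eta\in(0,1]$ to be fixed in Section~\ref{sec:no}, let $\cS_0$ be the convex hull of the following \emph{generators} and their negatives:
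\begin{subequations}\label{eq:gen}
\begin{align}
&e_l/2, && l=1,\dots,n,\label{eq:G1}\\
&v+\eta e_{\ell_0}, && v\in\mathcal{V},\label{eq:G2}\\
&e_3/2+m_4(t_*),\label{eq:G3}\\
&s_i, && i=0,\dots,\nu.\label{eq:G4}
\end{align}
\end{subequations}
Since $N\ge2t_*+5$, all markers lie beyond coordinate $t_*+3$.

Let $L_j$ be the form of Lemma~\ref{lem:read} for the polynomial $q_j(\kappa)-\kappa_0$. By the normalization of $q_j$, its coefficients are bounded uniformly in $j$, $a$ and $\delta$. Fix a rational $\theta>0$ such that the absolute values of the coefficients of $\theta L_j$ always sum to at most one. Fix also a rational $R'>C_0\max_{s\in\cS_0}|s|$. The set $\cX_a$ is defined by
\begin{subequations}\label{eq:X}
\begin{align}
&|x_1|\le1,\label{eq:X1}\\
&|\mu_k^\top x_{\mathrm{end}}-(x_1-x_4)|\le R, && k=1,2,3,\label{eq:X2}\\
&|\mu_4^\top x_{\mathrm{end}}-\theta L_j(x)|\le R, && j=1,\dots,J,\label{eq:X3}\\
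&\|(x,\zeta)\|_\infty\le R'.\label{eq:X4}
\end{align}
\end{subequations}
Both $\cS_0$ and $\cX_a$ are symmetric rational polyhedral C-sets. The polynomial map $\hat\xi$ and the numbers $\delta,\eta,\theta,R'$ are fixed rational objects, so $a\mapsto\cX_a$ is computable.

\subsection{Proof of (ii)}\label{sec:no}

Suppose that $F_K^t\cS_0\subseteq\cX_a$ for all $t\in\nat$. We show that $K=0$ or $a\in\cH$. This gives (ii), because $(3+4\mathrm{i})/5$ is an eigenvalue of $A_*$.

\emph{Step 1: the gain is concentrated on the taps.} From \eqref{eq:G1} and \eqref{eq:X1} at time $1$, all entries of $K$ lie in $[-3,3]$. The solution from a generator \eqref{eq:G2} has $x_{\mathrm{end}}(1)=R\mu_k$ and $x_1(1)-x_4(1)=u(0)$. Hence \eqref{eq:X2} forces $u(0)\ge0$, that is,
\[
\eta\kappa_0+\Delta v\ge0\qquad\forall v\in\mathcal{V}.
\]
The triangle $\conv\{\mu_1,\mu_2,\mu_3\}$ has the origin in its interior. So $\conv\mathcal{V}$ is a neighborhood of the origin in the span of the coordinates that are not taps. It follows that
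\begin{equation}\label{eq:pin}
\kappa_0\ge0,\qquad|\Delta|\le C_1\eta\kappa_0,
\end{equation}
with $C_1$ depending only on $\mathcal{V}$.

\emph{Step 2: the tests hold.} The solution from \eqref{eq:G3} has $x_{\mathrm{end}}(t_*)=R\mu_4$, so \eqref{eq:X3} forces $L_j(x(t_*))\ge0$. This quantity is a polynomial in $K$. On $[-3,3]^n$ it has a Lipschitz constant $C_2$ independent of $j$, $a$, $\delta$ and $\eta$. For $\Delta=0$ it equals $q_j(\kappa)-\kappa_0$ by Lemma~\ref{lem:read}. We fix $\eta\le1/(2C_1C_2)$ and obtain from \eqref{eq:pin} that
\[
q_j(\kappa)\ge\kappa_0/2\ge0,\qquad j=1,\dots,J .
\]
So \eqref{eq:tests} holds. The two inequalities that come from $|\sigma|\le\eps^5$ give in addition $\kappa_0=O(\eps^5)$. With \eqref{eq:pin},
\begin{equation}\label{eq:close}
|K-K_\kappa|=O(\eps^5).
\end{equation}
If $\eps=0$, then $K=0$ by Lemma~\ref{lem:peak} and \eqref{eq:close}. Assume from now on that $\eps>0$.

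\emph{Step 3: the peaks lie halfway between samples.} By Lemma~\ref{lem:peak} and the block triangular form of $F_{K_\kappa}$, the bound \eqref{eq:power} applies to $K_\kappa$. Expanding the powers of $F_K=F_{K_\kappa}+B_*(K-K_\kappa)$ gives
\begin{equation}\label{eq:pert}
\|F_K^t-F_{K_\kappa}^t\|\le C_0\Big[\big(1+C_0|B_*||K-K_\kappa|\big)^t-1\Big],
\end{equation}
which is $O(\eps^4)$ for $t=O(1/\eps)$.

Fix $i$. Let $k$ be an integer nearest to $k_i$, and let $d:=|k-k_i|\le1/2$. Since $|\beta_i|\le\eps^{5/6}$, the integer $k$ lies between two positive constant multiples of $1/\eps$, so $8^{-k}=O(\eps^4)$. Apply \eqref{eq:X1} at time $3k+1$ to the solution from $s_i$. By \eqref{eq:pert} and \eqref{eq:peak},
\[
1\ge y_i(3k)-O(\eps^4)=1+3\eps^2\big(\tfrac14-d^2\big)+O(\eps^3).
\]
Therefore $d\ge1/2-O(\eps)$. Each $k_i$ is thus within $O(\eps)$ of $\mathbb{Z}+1/2$.

\emph{Step 4: rounding.} The vector $z$ with entries $z_i:=k_i-k_0=(\beta_i-\beta_0)/\eps$ is within $O(\eps)$ of some $z^\star\in\mathbb{Z}^\nu$. By \eqref{eq:T3}, $|z_i|\le2\eps^{-1/(2D)}$. So the gradient of $f_a$ is $O(\|f_a\|\eps^{-1/2})$ between $z$ and $z^\star$. By \eqref{eq:T4} and \eqref{eq:T1},
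\[
|f_a(z^\star)|\le\tfrac12+O\big(\|f_a\|\eps^{1/2}\big)\le\tfrac12+O\big(\delta^{1/2}\big)<1 .
\]
As $f_a(z^\star)$ is an integer, it is zero, and $a\in\cH$.

\subsection{Proof of (i)}

Let $f_a(z^\star)=0$ with $z^\star\in\mathbb{Z}^\nu$. We choose $\kappa$, then $\kappa_0$, then the gain on $\zeta$. By symmetry and convexity, it is enough to check the solutions from the generators \eqref{eq:gen}.

\emph{Step 1: choice of $\kappa$.} For a large integer $M$, prescribe
\begin{gather*}
\eps=\frac{\ln\tau}{M+1/2},\qquad\beta_0=0,\qquad\beta_i=\eps z_i^\star\ \ (i\ge1),\\
\sigma=\psi=\varphi_i=0,\qquad c_i=\tfrac34\eps^2-\eps^3 .
\end{gather*}
Since $\hat\xi$ is a local diffeomorphism, these values are attained at some $\kappa$, and $\kappa\to0$ as $M\to\infty$. For large $M$ all inequalities in \eqref{eq:tests} are strict, so $q_j(\kappa)>0$ for all $j$.

Each $k_i$ belongs to $\mathbb{Z}+1/2$. Hence, for all $k\in\nat$,
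\[
h(\eps(k-k_i))\le\max_\pm h(\pm\eps/2)=1-\tfrac34\eps^2+\tfrac78\eps^3+O(\eps^4).
\]
For $k\ge k_i/2$, \eqref{eq:peak} then gives $y_i(3k)\le1-\eps^3/8+O(\eps^4)$. For $k<k_i/2$ we have $h(\eps(k-k_i))\le h(-\eps k_i/2)$, which tends to $h(-\frac12\ln\tau)<1$, while the error in \eqref{eq:peak} tends to zero. All these values of $h$ are positive. Together with the last claim of Lemma~\ref{lem:peak}, this shows that $\sup_t|y_i(t)|<1$ for large $M$.

For the generators \eqref{eq:G1}--\eqref{eq:G3} and $K=0$, the sequence $y$ is $3$-periodic on $\nat$, with at most one nonzero value $\pm1/2$ per period. Its three modal amplitudes have modulus at most $1/6$. By \eqref{eq:spectral}, under $K_\kappa$ we have $\sup_{t\in\nat}|y(t)|\le1/2+O(|\kappa|)<1$. We now fix $M$, large enough also that $|K_\kappa|<1$ and $K_\kappa$ is interior to the neighborhood where \eqref{eq:power} holds.

\emph{Step 2: choice of $\kappa_0$.} Keep $\Delta=0$ and take $0<\kappa_0<\min_jq_j(\kappa)$. Solutions of a Schur system depend continuously on its matrix, uniformly in time. So for small $\kappa_0$ the $x$-subsystem remains Schur, and \eqref{eq:X1} holds strictly for all generators and all $t\in\nat$.

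We check \eqref{eq:X2} and \eqref{eq:X3}. Apart from markers, all entries of $x(t)$ have modulus at most $2$. These entries contribute at most $2\sqrt2+4<7$ to either left-hand side. A marker enters only through $x_{\mathrm{end}}$. It contributes at most $4R/5$ when just one of its two coordinates is there, and at most $24R/25$ when both are there but the constraint belongs to another $\mu_k$. As $24R/25+7<R$, only two cases remain.
\begin{itemize}
\item A generator \eqref{eq:G2} at time $1$, in its own constraint \eqref{eq:X2}. The value is $R-\eta\kappa_0\in(0,R)$.
\item The generator \eqref{eq:G3} at time $t_*$, in \eqref{eq:X3}. By Lemma~\ref{lem:read}, the value is $R-\theta(q_j(\kappa)-\kappa_0)\in(0,R)$.
\end{itemize}
Thus \eqref{eq:X1}--\eqref{eq:X3} hold strictly at all times. Since $x(t)\to0$, they hold with a uniform slack.

\emph{Step 3: damping the oscillator.} Add a term $g^\top\zeta$ to the control, with $g\in\real^2$. For $g=0$, the closed loop has the simple eigenvalue $(3+4\mathrm{i})/5$, with right eigenvector $(0,\dots,0,1,-\mathrm{i})$. By controllability, its left eigenvector does not annihilate $B_*$. The first-order displacement of the eigenvalue is therefore a nonzero complex multiple of $g_1-\mathrm{i}g_2$, and can point in any direction. So there are arbitrarily small $g$ for which the resulting $F_K$ is Schur.

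For such $g$, \eqref{eq:power} gives \eqref{eq:X4} strictly. In particular, $|\zeta(t)|\le R'$. The Schur $x$-subsystem of Step~2 now receives an extra input bounded by $R'|g|$, so the change in its solutions tends to zero with $g$, uniformly in time. For small $g$ we obtain $F_K^t\cS_0\subseteq\inter\cX_a$ for all $t\in\nat$.

\emph{Step 4: the polytope.} For $\lambda'<1$ close to $1$, the matrix $F_K/\lambda'$ is Schur and still satisfies $(F_K/\lambda')^t\cS_0\subseteq\inter\cX_a$ for all $t\in\nat$. By Fact~\ref{fact:poly}(a), the convex hull of these sets is the required $\cS$. The proof of Theorem~\ref{thm:main} is complete.\qedp

\section{DESIGN WITH A TOLERANCE}\label{sec:tol}

Theorem~\ref{thm:main} concerns constraints that must be met exactly. The next result shows that this restriction is necessary. It holds for any number of inputs.

\begin{theorem}\label{thm:tol}
There is an algorithm that, given an instance of Problem~\ref{pr:set} with $(A,B)$ controllable and a rational $\gamma>1$, terminates and either returns a solution for the constraints $(\gamma\cX,\gamma\cU)$ or correctly reports that there is none for $(\cX,\cU)$.
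\end{theorem}

\begin{proof}
Write $F:=(A+BK)/\lambda$. Every solution of Problem~\ref{pr:set} satisfies, for all $t\in\nat$,
\begin{equation}\label{eq:traj}
F^t\cS_0\subseteq\cX,\qquad KF^t\cS_0\subseteq\cU .
\end{equation}
We claim that if some $K$ satisfies \eqref{eq:traj} for all $t$, then Problem~\ref{pr:set} is solvable for $(\gamma\cX,\gamma\cU)$.

Let $\mathcal{C}$ be the closed convex hull of the sets $F^t\cS_0$. It is a C-set that satisfies \eqref{eq:spec}, though it need not be a polytope. By the Brunovsk\'y form, there are $K_0$ and a basis in which $A_0:=A+BK_0$ is a direct sum of shift chains whose first vectors span the range of $B$. For $\rho\in(0,1)$, let $W_\rho$ multiply the $l$-th vector of each chain by $\rho^{1-l}$. Then $W_\rho B=B$ and $\rho W_\rho A_0W_\rho^{-1}=A_0$. The gain $K_\rho:=K_0+\rho(K-K_0)W_\rho^{-1}$ thus gives
\[
A+BK_\rho=\rho\,W_\rho(A+BK)W_\rho^{-1}.
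\]
So $\mathcal{C}_\rho:=\sqrt\gamma\,W_\rho\mathcal{C}$ is $\rho\lambda$-contractive for $A+BK_\rho$. As $\rho\to1$, we have $W_\rho\to I_n$ and $K_\rho\to K$. For $\rho$ near $1$, therefore, $\cS_0\subseteq\mathcal{C}_\rho\subseteq\gamma\cX$ and $K_\rho\mathcal{C}_\rho\subseteq\gamma\cU$. Fact~\ref{fact:poly}(a), applied to the Schur matrix $(A+BK_\rho)/\lambda$, yields a $\lambda$-contractive polytope between $\cS_0$ and $\mathcal{C}_\rho$. This proves the claim.

For $k=1,2,\dots$, use Fact~\ref{fact:tarski} for two tests. If \eqref{eq:bilinear} is feasible for $(\gamma\cX,\gamma\cU)$ with $n_s=k$, return a solution. If no $K$ satisfies \eqref{eq:traj} for all $t\le k$, report that there is none for $(\cX,\cU)$. The gains satisfying \eqref{eq:traj} for $t\le k$ form a decreasing sequence of compact sets. If all of them are nonempty, they have a common point, and by the claim the first test eventually succeeds.
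\end{proof}

The tolerance does not make the design tractable, however large it is. To show this, we combine the encoding of Boolean variables by primes, as in \cite{bp}, with the next result.

\begin{myfact}\emph{\citep{hastad}}\label{fact:hastad}
Fix $\eta\in(0,1/2)$. Let $\phi\colon\{-1,1\}^d\to[-1,1]$ be given as an average of terms $\pm w_iw_jw_k$. It is NP-hard to distinguish $\max\phi\ge1-\eta$ from $\max|\phi|\le\eta$.
\end{myfact}

\begin{proposition}\label{prop:np}
Fix rationals $\gamma>1$ and $\lambda\in(0,1]$. It is NP-hard to distinguish the instances of Problem~\ref{pr:set} that are solvable for $(\cX,\cU)$ from those that are unsolvable for $(\gamma\cX,\gamma\cU)$. This holds for controllable single-input systems of varying order, with $\cX$ a cube and $\cS_0$ given as the convex hull of a symmetric list of points.
\end{proposition}

\begin{proof}
By scaling $A$ and $B$, we may take $\lambda=1$. Fix a rational $\eta\in(0,1/2)$ with $3/4-\eta>2\gamma\eta$, and let $\phi$ be as in Fact~\ref{fact:hastad}. Let $p_1,\dots,p_d$ be the first $d$ primes. Set $w_i(t):=1$ if $p_i$ divides $t$ and $w_i(t):=-1$ otherwise, and let $y(t):=\phi(w(t))$. By the Chinese remainder theorem, $w(t)$ takes all values in $\{-1,1\}^d$ for $0\le t<p_1\cdots p_d$.

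The sequence $y$ satisfies the recurrence whose characteristic polynomial is the least common multiple of the polynomials $z^{p_ip_jp_k}-1$ over the terms of $\phi$. Its degree $n$ is polynomial in the size of $\phi$, and its zeros are simple roots of unity at mutual distance at least $p_d^{-6}$. Let $A$ be the companion matrix that advances $(y(t+n-1),\dots,y(t))$, let $s$ be this vector at $t=0$, and let $B:=e_1$. Lagrange interpolation at the eigenvalues gives
\[
\|A^t\|_\infty\le C:=n\big((2^n+1)p_d^6\big)^n\qquad\forall t\in\nat .
\]
The pair $(A,B)$ is controllable, and an impulse experiment of length $n+1$ from the origin gives rich data of polynomial size.

Let $\cS_0:=\conv\{\pm s,\pm(\eta/C)e_1,\dots,\pm(\eta/C)e_n\}$, $\cX:=[-2\eta,2\eta]^n$ and $\cU:=[-\bar u,\bar u]$. If $K\cS_0\subseteq\gamma\cU$, then $\|BK\|_\infty\le n\gamma\bar uC/\eta$. By the expansion used for \eqref{eq:pert}, we can compute $\bar u>0$ of polynomial bit length such that this implies $\|(A+BK)^t-A^t\|_\infty\le1/4$ for $t<p_1\cdots p_d$.

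If $\max\phi\ge1-\eta$, then for each such $K$ the solution from $s$ reaches $\infty$-norm at least $3/4-\eta$ and leaves $\gamma\cX$. If $\max|\phi|\le\eta$, then $K=0$ satisfies \eqref{eq:traj} for $(\cX/2,\cU/2)$. By the claim in the proof of Theorem~\ref{thm:tol}, Problem~\ref{pr:set} is then solvable for $(\cX,\cU)$.
\end{proof}

\section{EXAMPLE}\label{sec:example}

The sampling effect behind Lemma~\ref{lem:peak} is already visible in a second-order response. For $\alpha\in(0,1]$, let
\[
y(k):=\frac{3}{\alpha}\,2^{-k}-\frac{2}{\alpha^2}\,4^{-k}=1-\Big(1-\frac{2^{-k}}{\alpha}\Big)\Big(1-\frac{2^{1-k}}{\alpha}\Big).
\]
For real $k$, the bound $y\le1$ fails exactly when $\alpha/2<2^{-k}<\alpha$, that is, on an open interval of length one. The bound therefore holds at all $k\in\nat$ if and only if the endpoints of this interval are integers, i.e., $\alpha\in\{1,1/2,1/4,\dots\}$. For instance, $\alpha=1/2$ gives the samples $-2,1,1,5/8,\dots$, whereas $\alpha=3/8$ gives $y(2)=10/9$.

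One linear constraint on a stable response, together with one algebraic relation between its two amplitudes, thus selects an infinite discrete set of parameters. In Section~\ref{sec:proof}, Lemma~\ref{lem:read} enforces the algebraic relations, and the $3$-periodic carrier lets the same effect occur with a single input and symmetric constraints.

\section{CONCLUSIONS}\label{sec:conclusion}

With noise-free data of full rank, a gain for a prescribed polytope is found by a linear program. We have shown that once the polytope is free, the existence of a solution is undecidable, for every controllable single-input system of sufficiently high order. The same holds for constrained regulation by a static linear gain. For controllable systems, a tolerance on the constraints restores algorithmic solvability, but the problem is NP-hard for every fixed tolerance.

Our value of $n_0$ is enormous, and the smallest order at which undecidability appears is open. The results do not cover dynamic or nonlinear feedback, nor robust invariance under persistent disturbances.

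\end{document}
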